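# Deterministic Markov Decision Processes in Near-Linear Time with Dual Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual predictions are known to speed up scaling algorithms for network flow. We use the same principle to determine, up to logarithmic factors, the time needed for high-accuracy planning in deterministic discounted Markov decision processes (MDPs). For an MDP with $n$ states, $m$ actions and effective horizon $H$, we compute an $\varepsilon$-optimal policy in $\tilde O(m)$ time, with polylogarithmic dependence on $H$ and $1/\varepsilon$. To our knowledge, the best earlier bounds were $\tilde O(mH)$ and $\tilde O(m+n^{3/2})$. The algorithm is deterministic, and each action may have its own discount factor. It needs no advice, because each phase produces the prediction for the next. If an external prediction is supplied, the number of phases is logarithmic in its infinity norm error. For independent random costs of bounded density, the algorithm finds an exactly optimal policy in near-linear time with high probability.

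## 1 Introduction

Solving a discounted MDP is the basic planning problem of reinforcement learning. In navigation, puzzles and discretized control, the transitions are often deterministic. The MDP is then a directed graph with $n$ states and $m$ actions, and the task is to find a cheapest discounted infinite walk from every state.

Even this case has lacked an optimal algorithm. Value iteration takes linear time per step, but the number of steps grows with the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Combinatorial and interior point methods avoid a polynomial dependence on $H$, but on sparse graphs they lose a factor of $\sqrt n$ or more. In contrast, the undiscounted relatives of the problem, negative-weight shortest paths and minimum mean cycle, can be solved in near-linear time (Bernstein, Nanongkai, and Wulff-Nilsen 2022; Bringmann, Cassis, and Fischer 2023).

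Chen, Yao, and Yin (2026) recently studied minimum-cost flow with a predicted dual solution. They observe that reduced costs telescope, so the infinity norm error of the prediction controls a whole path, however many edges it has. They then start cost scaling at the scale of that error. The value function of an MDP is also a dual solution, which suggests a question: *Can scaling around a dual prediction solve deterministic MDPs in near-linear time, with only polylogarithmic dependence on the horizon?*

We show that it can.

### 1.1 Our contributions

**Theoretical results.** Let $p^*$ be the optimal value vector, $C$ a bound on the absolute costs, and $\hat p$ any prediction. We compute $\varepsilon$-optimal values and an $\varepsilon$-optimal policy deterministically in time

$$O\!\left(m\log^8(4mH)\,\log\Big(2+\frac{H^2\min\{\|\hat p-p^*\|_\infty,\,C\}}{\varepsilon}\Big)\right)$$

(Theorem 2). With $\hat p=0$ this is a worst-case bound. It is optimal up to logarithmic factors, since in general every cost must be read. In the comparison below, $\tilde O$ hides polylogarithmic factors in $m$, $H$ and $C/\varepsilon$.

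| Method | Time | Solution |
|---|---|---|
| Value iteration | $\tilde O(mH)$ | $\varepsilon$-optimal |
| Madani, Thorup, and Zwick (2010) | $O(mn)$ | exact, one common discount |
| Lee and Sidford (2014) | $\tilde O(m\sqrt n)$ | $\varepsilon$-optimal, randomized |
| Jiang et al. (2025) | $\tilde O(m+n^{3/2})$ | $\varepsilon$-optimal, randomized |
| **Theorem 2** | $\tilde O(m)$ | $\varepsilon$-optimal, deterministic |

We also obtain exactly optimal policies under random costs (Theorem 3), and show that one training instance suffices to learn a useful prediction (Theorem 4).

**Techniques.** Given a prediction with error at most $D$, we look for a correction that is capped at $\alpha=D/\mathrm{polylog}(mH)$. The cap has two effects. First, discounting on an edge with discount factor $\gamma_e$ saves at most the constant $\alpha(1-\gamma_e)$. A potential for an *undiscounted* problem therefore lets Dijkstra's algorithm solve the discounted one. Second, by telescoping, only walks of reduced cost $\tilde O(\alpha)$ matter, so potentials are needed only on clusters of small diameter.

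Such potentials need not exist, because the undiscounted problem can have negative cycles. The main point is that this does no harm. Wherever our search for a potential fails, the prediction is already accurate enough on the entire cluster.

### 1.2 Related work

**Algorithms for MDPs.** Strongly polynomial algorithms for deterministic MDPs include those of Madani, Thorup, and Zwick (2010), Post and Ye (2015), and Karczmarz (2022). Their time bounds are at least of order $mn$. Graur, Sidford, and Tu (2026) study the exact solution of general discounted MDPs.

The linear program of a deterministic MDP is a flow problem in which flow is lost along edges. The interior point bounds in the table come from this connection, following Daitch and Spielman (2008). The almost-linear minimum-cost flow algorithm of Chen et al. (2022) is for flows without losses.

**Negative-weight shortest paths.** Bernstein, Nanongkai, and Wulff-Nilsen (2022) compute potentials by recursing on clusters of decreasing diameter. Li (2025) and Haeupler, Jiang, and Saranurak (2025) make this deterministic using overlapping clusters. Our Lemma 1 is a version of their padded decompositions and path covers, and Algorithm 1 follows their recursion. We prove the forms we need. What is new here is the capped correction, the treatment of failed clusters, and the resulting algorithm for discounted problems.

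**Algorithms with predictions.** Dual warm starts were studied for matching by Dinitz et al. (2021), and with infinity norm error by Sakaue and Oki (2022) and Chen, Yao, and Yin (2026). In reinforcement learning, passing to reduced costs is known as potential-based reward shaping (Ng, Harada, and Russell 1999).

## 2 Preliminaries

### 2.1 Deterministic discounted MDPs

**Problem formulation.** The states and actions form a directed graph $G=(V,E)$ with $|V|=n$ and $|E|=m$. Loops and parallel edges are allowed, and every state has an outgoing edge. Edge $e$ has a cost $c_e\in\mathbb R$ and a discount $\gamma_e\in[0,1)$. We write $\delta_e=1-\gamma_e$. An infinite walk $e_1,e_2,\dots$ costs

$$c_{e_1}+\gamma_{e_1}c_{e_2}+\gamma_{e_1}\gamma_{e_2}c_{e_3}+\cdots.$$

A policy $\pi$ selects one outgoing edge at each state, and $p^\pi(u)$ is the cost of following it from $u$. The optimal value is $p^*(u)=\min_\pi p^\pi(u)$. A policy is *$\varepsilon$-optimal* if $p^\pi\le p^*+\varepsilon$. Vector inequalities and additions of scalars are coordinatewise.

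**Assumption 1.** For every edge, $|c_e|\le C$ and $\delta_e\ge 1/H$, where $H\ge1$ is a power of two. We set $L=\lceil\log_2(4mH)\rceil\ge2$.

The Bellman operator

$$(Tp)(u)=\min_{e=(u,v)}\{c_e+\gamma_ep(v)\}$$

is a $(1-1/H)$-contraction in the infinity norm, and $p^*$ is its unique fixed point. Running times count arithmetic operations, including comparisons and rounding. Remark 1 bounds the bit lengths.

**Duality.** The *reduced cost* of $e=(u,v)$ under $p\in\mathbb R^V$ is

$$r_e=c_e+\gamma_ep(v)-p(u).$$

We call $p$ *feasible* if $r\ge0$. These are the constraints of the dual of the lossy flow program. For feasible $p$, we regard $r$ as edge lengths and write $\operatorname{dist}$ for the resulting undiscounted distance in $G$.

**Fact 1.** *Let $p$ be feasible and $x=p^*-p$. Then $x\ge0$, and for all $u,u'\in V$,*

$$x(u)=\min_{e=(u,v)}\{r_e+\gamma_ex(v)\},\qquad x(u)\le\operatorname{dist}(u,u')+x(u').$$

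*Proof.* Subtracting $p(u)$ from $p^*(u)=(Tp^*)(u)$ gives the equation. Thus $x$ is the optimal value for the nonnegative costs $r$, so $x\ge0$. It follows that $x(u)\le r_e+x(v)$ on every edge. Summing along a shortest path gives the inequality. ∎

### 2.2 Covers and sweeps

Fix lengths $r\ge0$. The *volume* $\operatorname{vol}(S)$ of $S\subseteq V$ is the sum of the in-degrees and out-degrees in $G$ of its states. Its *diameter* is $\max_{u,v\in S}\operatorname{dist}(u,v)$, with distances taken in all of $G$. The induced subgraph is $G[S]$.

**Covers.** A sequence of sets $(S_1,\dots,S_k)$ *covers* a walk $u_0,\dots,u_\ell$ if there are indices $i_0\le\dots\le i_\ell$ with $u_j\in S_{i_j}$ for all $j$. A *$d$-cover of $S$* is a sequence of subsets of $S$ that covers every walk of length at most $d$ in $G[S]$. The subsets may overlap.

**Lemma 1.** *For $S\subseteq V$, $d>0$ and $\theta\in\{1,1/L\}$, a deterministic procedure $\mathrm{Cover}(S,d,\theta)$ finds a $d$-cover of $S$ in $O(\operatorname{vol}(S)L^2)$ time. Its members are nonempty, have diameter at most $12L^2d/\theta$, and have total volume at most $\exp(\theta)\operatorname{vol}(S)$.*

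**Sweeps.** Fix $\alpha>0$ and edge weights $w$, which may be negative. A *potential on $S$* is a map $\phi:S\to\mathbb R$ with

$$w_e+\phi(v)-\phi(u)\ge0\quad\text{for every edge }e=(u,v)\text{ of }G[S].$$

Suppose each edge has a nondecreasing function $f_e:\mathbb R\to\mathbb R$, computable in constant time, such that

$$f_e(t)\ge t+w_e\quad\text{for all }t\le\alpha. \tag{1}$$

Given labels $z:S\to(-\infty,\alpha]$, *relaxing* $e=(u,v)$ sets $z(u)\leftarrow\min\{z(u),f_e(z(v))\}$.

Let $S_1,\dots,S_k\subseteq S$ have potentials $\phi_1,\dots,\phi_k$. A *sweep* performs two steps for each $i=k,k-1,\dots,1$:

1. Relax every edge of $G[S]$ whose tail lies in $S_i$.
2. Extract the states of $S_i$ one at a time, always choosing the smallest current key $z(v)-\phi_i(v)$. On extracting $v$, relax the edges of $G[S_i]$ with head $v$.

**Lemma 2.** *A sweep takes $O(L\sum_i\operatorname{vol}(S_i))$ time. Let $u_0,\dots,u_\ell$ be a walk in $G[S]$ with edges $e_1,\dots,e_\ell$, where $\ell\ge1$. If $(S_1,\dots,S_k)$ covers $u_0,\dots,u_{\ell-1}$, then the labels before and after the sweep satisfy*

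$$z^{\rm new}(u_0)\le (f_{e_1}\circ\cdots\circ f_{e_\ell})\big(z^{\rm old}(u_\ell)\big).$$

Both lemmas are proved in the appendix.

## 3 Dual Prediction for Deterministic MDPs

We first show how to improve a feasible prediction slightly, and then iterate this step.

**Notations.** In Section 3.1, $p$ is feasible, $r$ is its reduced cost vector, and $x=p^*-p$ is its unknown error. We are given $D>0$ with $x\le D$. Let $\alpha$ be the largest integer power of two with $\alpha\le D/(25L^3)$, and define

$$w_e=r_e-\alpha\delta_e.$$

All potentials refer to these weights. For a walk $P$, we write $r(P)$, $w(P)$ and $\delta(P)$ for the sums over its edges, with multiplicity.

### 3.1 A single refinement step

The weights $w$ can have negative cycles, so our search for a potential is allowed to fail.

> **Algorithm 1:** $\mathrm{Potential}(S,d)$.
>
> **Input:** A set $S$ of diameter at most $24L^3d$.
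> **Output:** A potential on $S$, or failure.
>
> 1. Set $z\leftarrow0$ on $S$. If $24L^3d<\alpha/H$, go to line 5.
> 2. Let $(S_1,\dots,S_k)\leftarrow\mathrm{Cover}(S,d,1/L)$.
> 3. Let $\phi_i\leftarrow\mathrm{Potential}(S_i,d/2)$ for each $i$. Fail if any call fails.
> 4. Apply $24L^3$ sweeps to $z$, with $f_e(t)=t+w_e$.
> 5. Return $z$ if it is a potential on $S$. Otherwise fail.

By Lemma 1, each $S_i$ has diameter at most $12L^3d=24L^3(d/2)$, so the recursive calls are legal. The next lemma shows that failure certifies a small error.

**Lemma 3.** *If $S$ has diameter at most $24L^3\alpha$, then $\mathrm{Potential}(S,\alpha)$ takes $O(\operatorname{vol}(S)L^5)$ time. If it fails, then $x\le D-\alpha$ everywhere on $S$.*

*Proof.* The recursion has depth $O(\log(24L^3H))=O(L)$. The sets at depth $j$ have total volume at most $\exp(j/L)\operatorname{vol}(S)=O(\operatorname{vol}(S))$. By Lemmas 1 and 2, each depth costs $O(\operatorname{vol}(S)L^4)$. This proves the time bound.

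We claim that a legal call $\mathrm{Potential}(S,d)$ succeeds whenever $x\ge2\alpha$ on $S$. Write $R=24L^3d$. By Fact 1, every edge $e=(u,v)$ of $G[S]$ satisfies

$$x(u)\le r_e+x(v)-\delta_ex(v)\le r_e+x(v)-2\alpha\delta_e.$$

Sum this along a walk $P$ in $G[S]$ from $a$ to $b$. Since $x(b)-x(a)\le\operatorname{dist}(b,a)\le R$, we get

$$2\alpha\delta(P)\le r(P)+x(b)-x(a)\le r(P)+R.$$

Consequently,

$$w(P)\le0\quad\Longrightarrow\quad r(P)\le\alpha\delta(P)\le R. \tag{2}$$

We prove the claim by induction from the bottom of the recursion. If $R<\alpha/H$, then $\alpha\delta_e>R$ for every edge. By (2), all edges of $G[S]$ have $w_e>0$, so $z=0$ is a potential.

Otherwise, the calls in line 3 succeed by induction. Let $\phi(u)$ be the minimum of $w(P)$ over walks in $G[S]$ starting at $u$, including the empty walk. The minimum exists, because by (2) a walk of nonpositive weight has at most $RH/\alpha$ edges. Prepending an edge $e=(u,v)$ to a walk shows that $\phi(u)\le w_e+\phi(v)$, so $\phi$ is a potential. Each label $z(u)$ is always the weight of some walk from $u$, so $z\ge\phi$.

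Now let $P$ attain $\phi(u)$. Then $r(P)\le R$ by (2). Cut $P$ into consecutive pieces, ending a piece as soon as its length exceeds $d$. All pieces but the last have length greater than $d$, so there are at most $R/d=24L^3$ pieces. Each piece without its last edge has length at most $d$ and is therefore covered.

Apply Lemma 2 to the last piece in the first sweep, to the preceding piece in the second sweep, and so on. This gives $z(u)\le w(P)=\phi(u)$ after line 4. Hence $z=\phi$, and the claim follows.

Finally, suppose $\mathrm{Potential}(S,\alpha)$ fails. By the claim, some $v\in S$ has $x(v)<2\alpha$. For every $u\in S$, Fact 1 gives

$$x(u)\le(24L^3+2)\alpha\le(25L^3-1)\alpha\le D-\alpha.\qquad∎$$

We can now state the refinement step. Let $\lceil t\rceil_\tau$ denote $t$ rounded up to a multiple of $\tau$.

> **Algorithm 2:** $\mathrm{Refine}(p,D)$.
>
> **Input:** A feasible $p$ with $p^*-p\le D$.
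> **Output:** A feasible $p'$ and a smaller error bound $D'$.
>
> 1. Compute $r$, $\alpha$ and $w$. Let $\tau\leftarrow\alpha/(4H^2)$.
> 2. Let $(S_1,\dots,S_k)\leftarrow\mathrm{Cover}(V,2L\alpha,1)$.
> 3. Call $\mathrm{Potential}(S_i,\alpha)$ for each $i$. Let $Z$ be the union of the sets whose calls fail, and drop those sets from the sequence.
> 4. Set $z\leftarrow0$ on $Z$ and $z\leftarrow\alpha$ on $V\setminus Z$.
> 5. Apply one sweep in $G$ along the remaining sequence, with $f_e(t)=\lceil r_e+\gamma_et\rceil_\tau$.
> 6. Return $p'=p+z-\alpha/2$ and $D'=D-\alpha/2$.

**Theorem 1.** *Algorithm 2 takes $O(mL^5)$ time. Its output $p'$ is feasible, and*

$$p^*-p'\le D'\le\Big(1-\frac1{100L^3}\Big)D.$$

*Proof.* The sets in line 2 have diameter at most $24L^3\alpha$ and total volume $O(m)$. The functions in line 5 are nondecreasing. They satisfy (1), because

$$r_e+\gamma_et=t+w_e+\delta_e(\alpha-t).$$

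The time bound follows from Lemmas 1–3. The bound on $D'$ follows from $\alpha>D/(50L^3)$.

For correctness, define the *capped correction* $y$ by

$$y(u)=\begin{cases}0,&u\in Z,\\ \min\Big\{\alpha,\ \min_{e=(u,v)}\{r_e+\gamma_ey(v)\}\Big\},&u\notin Z.\end{cases}$$

The right side is a contraction of $[0,\alpha]^V$ into itself, so this determines a unique $y\in[0,\alpha]^V$. Since $r\ge0$, every edge $e=(u,v)$, including those with $u\in Z$, satisfies

$$y(u)\le r_e+\gamma_ey(v). \tag{3}$$

Call $u$ *terminal* if $u\in Z$ or $y(u)=\alpha$. Every other state has a *tight* outgoing edge, meaning that (3) holds with equality. We need two properties of $y$.

**Lemma 4.** $x-y\le D-\alpha$.

**Lemma 5.** *After line 5,* $y\le z\le y+\alpha/(2H)$.

These lemmas imply the theorem. By Lemma 5 and (3), the reduced cost of $e=(u,v)$ under $p'$ is

$$r_e+\gamma_ez(v)-z(u)+\frac{\alpha\delta_e}2\ \ge\ \big(r_e+\gamma_ey(v)-y(u)\big)+\frac\alpha2\Big(\delta_e-\frac1H\Big)\ \ge\ 0.$$

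Thus $p'$ is feasible. Moreover,

$$p^*-p'=x-z+\alpha/2\le x-y+\alpha/2\le D'.$$

*Proof of Lemma 4.* Let $M=\max_u(x(u)-y(u))$ be attained at $u$, and suppose $M>D-\alpha$. In particular, $M>0$. Lemma 3 rules out $u\in Z$, and $x\le D$ rules out $y(u)=\alpha$. So $u$ has a tight edge $e=(u,v)$. By Fact 1,

$$M=x(u)-y(u)\le\gamma_e\big(x(v)-y(v)\big)\le\gamma_eM<M,$$

a contradiction.

*Proof of Lemma 5.* Let $z^0$ be the labels set in line 4. Then $z^0\ge y$, and by (3) every relaxation preserves $z\ge y$. At terminal states $z^0=y$, so the upper bound holds there.

Let $u_0$ be nonterminal. Follow tight edges from $u_0$, and stop as soon as the walk $P=(u_0,\dots,u_\ell)$ reaches a terminal state or satisfies $\delta(P)\ge L$. Let $P'$ be $P$ without its last edge, so that $\delta(P')<L$. A tight edge $e=(u,v)$ satisfies

$$r_e=y(u)-y(v)+\delta_ey(v)\le y(u)-y(v)+\alpha\delta_e.$$

Telescoping gives

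$$r(P')\le\alpha+\alpha\delta(P')\le2L\alpha.$$

Hence the sequence in line 2 covers $P'$. No state of $P'$ lies in $Z$, so $P'$ is still covered after line 3. Lemma 2 therefore applies to $P$.

Let $\Gamma$ be the product of the discounts on $P$. Without rounding, the composition in Lemma 2 equals $y(u_0)+\Gamma\,(z^0(u_\ell)-y(u_\ell))$, because all edges of $P$ are tight. Rounding adds at most $\tau\sum_{j\ge0}(1-1/H)^j=\tau H=\alpha/(4H)$. Thus

$$z(u_0)\le y(u_0)+\Gamma\,\big(z^0(u_\ell)-y(u_\ell)\big)+\frac\alpha{4H}.$$

If $u_\ell$ is terminal, the middle term is zero. Otherwise $\Gamma\le\exp(-\delta(P))\le 2^{-L}\le1/(4H)$, and the middle term is at most $\alpha/(4H)$. This proves Lemma 5 and the theorem. ∎

### 3.2 Cost scaling from a prediction

An arbitrary prediction need not be feasible, and its error is unknown. Its Bellman residual resolves both issues.

> **Algorithm 3:** Cost scaling for deterministic MDPs.
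>
> **Input:** An MDP, an accuracy $\varepsilon>0$, and a prediction $\hat p$ (zero if none is available).
> **Output:** A value vector $p$ and a policy $\pi$.
>
> 1. If $\|T0\|_\infty<\|T\hat p-\hat p\|_\infty$, let $q\leftarrow0$. Otherwise let $q\leftarrow\hat p$.
> 2. Let $\rho\leftarrow\|Tq-q\|_\infty$, $p\leftarrow q-H\rho$ and $D\leftarrow2H\rho$.
> 3. While $D>\varepsilon/H$, let $(p,D)\leftarrow\mathrm{Refine}(p,D)$.
> 4. Return $p$ and a policy $\pi$ that picks an edge of least reduced cost at each state.

**Theorem 2.** *Algorithm 3 returns $p$ and $\pi$ with $p\le p^*\le p^\pi\le p+\varepsilon$. Its running time is*

$$O\!\left(mL^8\log\Big(2+\frac{H^2\min\{\|\hat p-p^*\|_\infty,\,C\}}{\varepsilon}\Big)\right).$$

*Proof.* Every reduced cost under $q$ is at least $-\rho$. Subtracting $H\rho$ from $q$ raises the reduced cost of $e$ by $\delta_eH\rho\ge\rho$, so the initial $p$ is feasible. Contraction gives $\|q-p^*\|_\infty\le H\rho$, so $p^*-p\le D$. By Theorem 1, both properties hold throughout the loop.

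At termination, $0\le p^*-p\le\varepsilon/H$. By Fact 1, the edge that $\pi$ picks at $u$ has reduced cost at most $p^*(u)-p(u)\le\varepsilon/H$. The vector $p^\pi-p$ is the value of $\pi$ under the reduced costs, so it is at most $H\cdot\varepsilon/H=\varepsilon$.

For the running time, note that $\|T0\|_\infty\le C$ and $\|T\hat p-\hat p\|_\infty\le2\|\hat p-p^*\|_\infty$. The initial bound $D_0$ is therefore at most $4H\min\{\|\hat p-p^*\|_\infty,C\}$. By Theorem 1, there are $O(L^3\log(2+HD_0/\varepsilon))$ iterations, each taking $O(mL^5)$ time. ∎

**Remark 1.** The bound is also near-linear in bit operations. Suppose the costs, discounts, prediction and $\varepsilon$ are $b$-bit fixed-point numbers. In every phase, $\tau$ is a power of two that is at least $2^{-O(b+L)}$, and $p$ changes by multiples of $\tau$. Thus $p$, $r$, $w$ and the labels of Algorithm 2 have $O(b+L)$ bits. The distances in Lemma 1 are sums of at most $n$ lengths. The labels in Algorithm 1 are sums of $\mathrm{poly}(m,L)$ weights. Hence every number used has $O(b+L)$ bits.

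**Remark 2.** Action-dependent discounts capture some stochastic dynamics. Suppose that, under a common discount $\gamma$, an action of cost $c$ moves to its target with probability $s$ and otherwise stays in place. Replace it by a deterministic action with cost $c/(1-\gamma+\gamma s)$ and discount $\gamma s/(1-\gamma+\gamma s)\le\gamma$. This divides the slack of its Bellman inequality by a positive number, so the value of every policy is unchanged. Theorem 2 therefore applies to such MDPs.

## 4 Applications

Consider repeated planning on a fixed graph with fixed discounts and random costs, such as a road network under changing traffic.

### 4.1 Exact policies under random costs

A standard isolation argument, in the style of Beier and Vöcking (2006), turns high accuracy into exact optimality.

**Theorem 3.** *Suppose the costs are independent, and each has a density on $[-C,C]$ bounded by $\Phi$. Let $\beta\in(0,1)$. With $\varepsilon=\beta/(m\Phi)$, Algorithm 3 returns an exactly optimal policy with probability at least $1-\beta$, in time $O(mL^8\log(2+mH^2C\Phi/\beta))$.*

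*Proof.* For $e=(u,v)$, let $g_e=c_e+\gamma_ep^*(v)-p^*(u)\ge0$. If $\pi$ uses $e$, then $p^\pi(u)\ge p^*(u)+g_e$, so $g_e\le\varepsilon$. A policy that uses only edges with $g_e=0$ is optimal. Failure thus requires an edge with $0<g_e\le\varepsilon$.

Fix $e=(u,v)$. If it is the only edge leaving $u$, then $g_e=0$. Otherwise let $p^{-e}$ be the optimal value after deleting $e$, which is independent of $c_e$. If $g_e>0$, then $p^*$ also solves the Bellman equation without $e$, so $p^*=p^{-e}$. The event $0<g_e\le\varepsilon$ then implies

$$0<c_e+\gamma_ep^{-e}(v)-p^{-e}(u)\le\varepsilon.$$

Conditioned on the other costs, this has probability at most $\Phi\varepsilon=\beta/m$. A union bound completes the proof. ∎

### 4.2 Learning a fixed prediction

Now let the cost vector have any distribution $\mathcal D$ on $[-C,C]^E$. By Theorem 2, a prediction $q$ gives expected time $O(mL^8B(q))$, where

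$$B(q)=\mathbb E_{c\sim\mathcal D}\log\big(2+H^2\|q-p^*_c\|_\infty/\varepsilon\big)$$

and $p^*_c$ is the optimal value under costs $c$.

**Theorem 4.** *Draw one instance $c'\sim\mathcal D$, and let $\hat p$ be the vector that Algorithm 3 returns on it with accuracy $\varepsilon/H^2$. Then $\mathbb E\,B(\hat p)\le2\inf_qB(q)$.*

*Proof.* Fix $q$. Let $a=H^2\|q-p^*_c\|_\infty/\varepsilon$, and define $a'$ in the same way for $c'$. By the triangle inequality,

$$2+H^2\|\hat p-p^*_c\|_\infty/\varepsilon\le3+a+a'\le(2+a)(2+a').$$

Take logarithms and then expectations. ∎

## 5 Conclusion

Deterministic discounted MDPs can be solved to high accuracy in near-linear time by repeatedly applying a capped correction to a dual prediction. The result is theoretical: we have not optimized the logarithmic factors or run experiments. It is also weakly polynomial. On worst-case inputs, identifying an exactly optimal policy can require exponentially small $\varepsilon$, so Theorem 2 does not give a near-linear exact algorithm. That question, and the case of general stochastic transitions, are not settled here.

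## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Replacing a member $U$ of a $d$-cover by a $d$-cover of $U$ yields another $d$-cover. Indeed, the states of a walk that are assigned to $U$ form a subwalk in $G[U]$, again of length at most $d$. We build the cover by such replacements and discard empty sets. Let $\sigma=\theta/(6L)$.

**Growing balls.** Fix $U\subseteq S$ and $v\in U$. Let $B_j^+$ be the set of states at distance at most $jd$ from $v$ in $G[U]$. Take the least $j\ge0$ with

$$\operatorname{vol}(B^+_{j+1})\le(1+\sigma)\operatorname{vol}(B^+_j),$$

and set $A^+=B_j^+$ and $\bar A^+=B^+_{j+1}$.

By minimality, $(1+\sigma)^j\le2m\le2^{L-1}$. Since $\log_2(1+\sigma)\ge\sigma$, we get $j+1\le L/\sigma$. So $\bar A^+$ has radius at most $Ld/\sigma$. Define $A^-\subseteq\bar A^-$ in the same way, using distances to $v$.

Dijkstra's algorithm finds either pair in $O(\operatorname{vol}(\bar A^\pm)L)$ time. It scans only edges incident to $\bar A^\pm$, and every rejected value of $j$ adds at least one state to the ball.

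The following sequences are $d$-covers of $U$:

$$(U\setminus A^+,\ \bar A^+),\qquad(\bar A^-,\ U\setminus A^-),\qquad(U\setminus A^+,\ \bar A^+\cap\bar A^-,\ \bar A^+\setminus A^-). \tag{4}$$

To check this, take a walk of length at most $d$ in $G[U]$. From its first visit to $A^+$ onward, it stays in $\bar A^+$. This gives the first cover. Up to its last visit to $A^-$, it stays in $\bar A^-$. This gives the second. For the third, make the first split and apply the second split to the part lying in $\bar A^+$.

**One level.** Let $\mu=\operatorname{vol}(S)$. Start with the cover $(S)$ and the active member $U=S$. While $U$ is nonempty, pick $v\in U$ and alternate elementary steps of the two searches. Stop when one of them has finished with $\operatorname{vol}(\bar A^\pm)\le\mu/2$, or when both have finished.

- If a search finishes with $\operatorname{vol}(\bar A^\pm)\le\mu/2$, replace $U$ by the corresponding two-set cover in (4). Continue with $U\setminus A^\pm$ as the active member. This takes $O(\operatorname{vol}(\bar A^\pm)L)=O(\operatorname{vol}(A^\pm)L)$ time and adds at most $\sigma\operatorname{vol}(A^\pm)$ to the total volume.
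- Otherwise, replace $U$ by the three-set cover in (4) and end the level. This takes $O(\mu L)$ time. It adds at most $\operatorname{vol}(\bar A^+\setminus A^+)+\operatorname{vol}(\bar A^-\setminus A^-)\le2\sigma\operatorname{vol}(U)$ to the total volume.

In the second case, $A^+$ and $A^-$ both have volume greater than $\mu/(2+2\sigma)\ge\mu/4$. The two outer sets therefore have volume at most $3\mu/4$. Any state of the middle set reaches any other through $v$, so that set has diameter at most $2Ld/\sigma=12L^2d/\theta$. We mark it *final*.

The sets $A^\pm$ removed in the first case are disjoint from each other and from the last active set. Hence the level takes $O(\mu L)$ time and produces a $d$-cover of total volume at most $(1+2\sigma)\mu$. Each member is final or has volume at most $3\mu/4$.

**Recursion.** Apply the same procedure to every member that is not final. A nonempty set has volume at least one, and $2m(3/4)^{3L}<1$. So all members are final after $3L$ levels. The total volume never exceeds

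$$(1+2\sigma)^{3L}\operatorname{vol}(S)\le\exp(\theta)\operatorname{vol}(S).$$

Each level therefore takes $O(\operatorname{vol}(S)L)$ time, for a total of $O(\operatorname{vol}(S)L^2)$. ∎

### A.2 Proof of Lemma 2

With a binary heap, processing $S_i$ takes $O(\operatorname{vol}(S_i)L)$ time. Labels never increase, so they remain at most $\alpha$.

Consider step 2 for $S_i$. When $v$ is extracted, an edge $e=(u,v)$ of $G[S_i]$ offers $u$ the key

$$f_e(z(v))-\phi_i(u)\ \ge\ z(v)+w_e-\phi_i(u)\ \ge\ z(v)-\phi_i(v).$$

Keys are therefore extracted in nondecreasing order, and within this step no label changes after its state is extracted. At the end of the step,

$$z(u)\le f_e(z(v))\quad\text{for every edge }e=(u,v)\text{ of }G[S_i]. \tag{5}$$

Let $i_0\le\dots\le i_{\ell-1}$ be the indices covering $u_0,\dots,u_{\ell-1}$. Define $t_\ell=z^{\rm old}(u_\ell)$ and $t_j=f_{e_{j+1}}(t_{j+1})$. We show by downward induction on $j\le\ell-1$ that $z(u_j)\le t_j$ once $S_{i_j}$ has been processed.

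If $j=\ell-1$ or $i_j<i_{j+1}$, then $z(u_{j+1})\le t_{j+1}$ already holds when the sweep reaches $S_{i_j}$. Step 1 relaxes $e_{j+1}$, and monotonicity of $f_{e_{j+1}}$ gives $z(u_j)\le t_j$. If $i_j=i_{j+1}$, the same bound follows from (5), monotonicity and the induction hypothesis. The case $j=0$ is the lemma. ∎
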